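# A smoothing proximal point algorithm for the monotone second-order cone complementarity problem: maximal complementarity and eventual single Newton steps under an error bound

Claude

*Autonomous unpublished manuscript*

**Abstract** We study a proximal point algorithm with smoothed subproblems for solvable monotone second-order cone complementarity problems. The mapping is assumed to have a locally Lipschitz Jacobian, and the natural residual to give a local error bound at the maximally complementary solutions. Nothing is required at the other solutions, and for an analytic mapping a bound at one arbitrary solution suffices. Unless the algorithm stops at an exact solution, its iterates converge with order two to a maximally complementary solution. All but finitely many iterations consist of a single Newton step, which satisfies both approximation criteria of Rockafellar. Nondegeneracy, strict feasibility and uniqueness of the solution are not assumed.

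**Keywords** Complementarity problem · Second-order cone · Proximal point algorithm · Maximal complementarity · Error bound

## 1 Introduction

Let $\mathcal K=\mathcal K^{n_1}\times\cdots\times\mathcal K^{n_q}\subset\Re^n$, where $\mathcal K^l=\{(x_0,\bar x)\in\Re\times\Re^{l-1}:\|\bar x\|\le x_0\}$ and $\mathcal K^1=\Re_+$. For $F:\Re^n\to\Re^n$, the second-order cone complementarity problem asks for a point $x$ with

$$\mathrm{SOCCP}(F):\qquad x\in\mathcal K,\quad F(x)\in\mathcal K,\quad\langle x,F(x)\rangle=0.\tag{1.1}$$

Throughout, $F$ is monotone and continuously differentiable on $\Re^n$, and the solution set $\bar X$ is nonempty. A solution $x$ is *nondegenerate* if $x+F(x)\in\operatorname{int}\mathcal K$.

The proximal point algorithm (PPA) [18] passes from $x^k$ to an approximation of the unique solution $P_k(x^k)$ of $\mathrm{SOCCP}(F^k)$, where

$$F^k(x):=F(x)+c_k(x-x^k),\qquad c_k>0.\tag{1.2}$$

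Its speed is meaningful only if these subproblems become cheap. For $\mathcal K=\Re^n_+$, Yamashita and Fukushima [22] showed that one Newton step eventually suffices under an error bound and nondegeneracy of the limit. Wu and Chen [21, Theorem 4.3] treated (1.1) with the Fischer–Burmeister function. They assume:

- an error bound around $\bar X$;
- nondegeneracy of the limit;
- strict feasibility;
- twice continuous differentiability of $F$;
- a semidefiniteness condition on the Jacobians along the iterates.

Their Newton point meets a relaxed criterion, which bounds its distance from $P_k(x^k)$ by $c_k\|x^{k+1}-x^k\|^{1-\theta}$ for any fixed $\theta\in(0,1)$. Rockafellar's criterion corresponds to $\theta=0$.

Degenerate solutions have been handled in several ways. Dan, Yamashita and Fukushima [6] identify the degenerate indices when $\mathcal K=\Re^n_+$. The Newton methods of [4, 11, 13] converge fast under Jacobian nonsingularity conditions. Under an error bound, the semismooth Newton analysis of [12] uses strict complementarity, which Deng et al. [7] avoid in semidefinite programming by a correction step; see also [1]. Lee and Wright [14] allow Hölder error bounds with exponent above $1/2$, but their subproblems are, for (1.1), linear complementarity problems over $\mathcal K$. In these analyses, regularity is imposed around all of $\bar X$ or at the point which the iterates happen to approach.

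In this paper the algorithm itself selects a limit at which regularity is available. We assume that $\mathcal JF$ is locally Lipschitz and that the error bound holds at the *maximally complementary* solutions only. For an infinite run, Theorem 4.1 then gives three conclusions.

1. The iterates converge to a maximally complementary solution, which is nondegenerate whenever any solution is.
2. Eventually each iteration solves one $n\times n$ linear system, and the resulting point satisfies both of Rockafellar's criteria without relaxation.
3. The convergence has order two.

For analytic $F$, an error bound at any one solution is enough. For affine $F$, no error bound need be assumed if a nondegenerate solution exists or if $\mathcal K=\Re^n_+$. The algorithm differs from that of [21] in its smoothing, parameters and stopping test, and we make no claim about the Fischer–Burmeister iteration.

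Several ingredients are borrowed. Smoothing is combined with regularization in [11] and with the PPA by Chua and Li [5]. The joint linearization in the variable and the smoothing parameter is that of [16]. Mizuno [15] and Sturm [19] exploited the square-root behavior of degenerate components in interior-point methods for linear complementarity problems. For such problems, maximally complementary limits were obtained in [10] and, with a smoothing method, in [20].

We write $\mathcal J$ for Jacobians, $\Pi$ for Euclidean projections, and ri and aff for relative interior and affine hull. Subscripts $i$ refer to the blocks of $\mathcal K$. The letter $C$ and the $O(\cdot)$ notation involve constants that may change from line to line and never depend on $k$.

Section 2 collects background material. Section 3 presents the algorithm and locates its limit. Section 4 analyzes the Newton step and proves the main theorem. Examples and conclusions follow in Sects. 5 and 6.

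## 2 Preliminaries

### 2.1 Mathematical concepts

The natural residual is

$$\Phi_{\rm NR}(x):=x-\Pi_{\mathcal K}(x-F(x)),\qquad r(x):=\|\Phi_{\rm NR}(x)\|.$$

The function $r$ is locally Lipschitz and vanishes exactly on $\bar X$. Both $x-\Phi_{\rm NR}(x)$ and $F(x)-\Phi_{\rm NR}(x)$ lie in $\mathcal K$.

We say that *the error bound with exponent $\gamma\in(0,1]$ holds at* $\tilde x\in\bar X$ if, for some $\kappa>0$,

$$\operatorname{dist}(x,\bar X)\le\kappa\, r(x)^\gamma\quad\text{for all }x\text{ near }\tilde x.$$

When no exponent is named, $\gamma=1$. If $F$ is real analytic, then $r$ is continuous and subanalytic, and the Łojasiewicz inequality [2, Sect. 6] gives this bound at each solution for some $\gamma$.

### 2.2 Jordan algebra and maximal complementarity

Each $z\in\Re^l$ has the spectral factorization

$$z=\lambda_1(z)u^1_z+\lambda_2(z)u^2_z,\qquad\lambda_j(z)=z_0+(-1)^j\|\bar z\|,\qquad u_z^j=\tfrac12\big(1,(-1)^j\bar z/\|\bar z\|\big).$$

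Any unit vector replaces $\bar z/\|\bar z\|$ if $\bar z=0$. For $l=1$, the only spectral value is $z$. Jordan squares and square roots act on the spectral values, and $e=(1,0)$ is the unit element. A solution $x$ is nondegenerate if and only if no block of $x-F(x)$ has a zero spectral value.

For $u,u'\in\mathcal K$, write $u\preccurlyeq u'$ if $u'-\varepsilon u\in\mathcal K$ for some $\varepsilon>0$. This relation is transitive. It holds exactly when, in every block, $u_i'$ is an interior point or $u_i\in\Re_+u_i'$. Equivalently,

$$v\in\mathcal K,\ \langle v,u'\rangle=0\quad\Longrightarrow\quad\langle v,u\rangle=0.\tag{2.1}$$

A solution $x^*$ is *maximally complementary* if $\tilde x\preccurlyeq x^*$ and $F(\tilde x)\preccurlyeq F(x^*)$ for all $\tilde x\in\bar X$. The following facts are standard.

**Lemma 2.1**

(a) *For $x,x'\in\bar X$ we have $\langle x,F(x')\rangle=0$. The set $\bar X$ is convex, and $F$ is affine on every segment in $\bar X$.*

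(b) *Every point of $\operatorname{ri}\bar X$ is maximally complementary.*

(c) *If some solution is nondegenerate, so is every maximally complementary solution.*

*Proof* (a) We have $0\le\langle F(x)-F(x'),x-x'\rangle=-\langle F(x),x'\rangle-\langle F(x'),x\rangle\le0$, so all these products vanish. For $\lambda\in[0,1]$, put $x_\lambda=(1-\lambda)x+\lambda x'$ and $y_\lambda=(1-\lambda)F(x)+\lambda F(x')$. Then, for every $\xi$,

$$\langle F(\xi)-y_\lambda,\xi-x_\lambda\rangle=(1-\lambda)\langle F(\xi)-F(x),\xi-x\rangle+\lambda\langle F(\xi)-F(x'),\xi-x'\rangle\ge0.$$

Letting $\xi\to x_\lambda$ along arbitrary rays gives $F(x_\lambda)=y_\lambda$. Hence $x_\lambda\in\bar X$.

(b) Given $\tilde x\in\bar X$, a point of $\operatorname{ri}\bar X$ equals $\varepsilon\tilde x+(1-\varepsilon)x'$ for some $x'\in\bar X$ and $\varepsilon\in(0,1)$. Now apply (a).

(c) This follows from $\tilde x+F(\tilde x)\preccurlyeq x^*+F(x^*)$ with $\tilde x$ nondegenerate. □

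### 2.3 A smoothing function associated with SOC

Let $\varphi(t,\lambda):=\frac12(\lambda+\sqrt{\lambda^2+4t^2})$. Following [9], define blockwise

$$p(t,z):=\tfrac12\big(z+(z^2+4t^2e)^{1/2}\big)=\varphi(t,\lambda_1(z))u_z^1+\varphi(t,\lambda_2(z))u_z^2 .$$

Then $p(0,z)=\Pi_{\mathcal K}(z)$, and $p$ is even in $t$ and positively homogeneous in $(t,z)$. A block of $p$ is analytic near $(t,z)$ if $t\neq0$ or if the spectral values of that block of $z$ are nonzero.

At such points, the block of $D(t,z):=\mathcal J_zp(t,z)$ is symmetric and has the following form [9, Sect. 5]. If $\bar z=0$, it equals $\partial_\lambda\varphi(t,z_0)I$. Otherwise it has the eigenvalue $\partial_\lambda\varphi(t,\lambda_j)$ on $u^j_z$, and the eigenvalue $(\varphi(t,\lambda_2)-\varphi(t,\lambda_1))/(\lambda_2-\lambda_1)$ on the orthogonal complement of $u_z^1,u_z^2$. In particular, $O\prec D(t,z)\prec I$ for $t>0$.

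**Lemma 2.2** *Let $t>0$, $z\in\Re^n$, $a=p(t,z)$ and $b=p(t,-z)$.*

(a) *We have $a,b\in\mathcal K$, $a-b=z$, $\langle a,b\rangle=qt^2$ and $\|a-\Pi_{\mathcal K}(z)\|\le\sqrt q\,t$.*

(b) *For all $v,\xi\in\mathcal K$, $\;t^2\langle v,\xi\rangle\le2\langle v,a\rangle\langle\xi,b\rangle$.*

*Proof* Part (a) follows from $\varphi(t,\lambda)-\varphi(t,-\lambda)=\lambda$, $\varphi(t,\lambda)\varphi(t,-\lambda)=t^2$ and $0\le\varphi(t,\lambda)-\varphi(0,\lambda)\le t$.

In (b), all blockwise inner products are nonnegative, so it suffices to treat one block. The case of dimension one is trivial. Otherwise write $a=a_1u^1+a_2u^2$, so that $b=t^2(u^1/a_1+u^2/a_2)$. Put $v_j=\langle v,u^j\rangle\ge0$. Then $v=2v_1u^1+2v_2u^2+v^\perp$ with $\|v^\perp\|^2\le4v_1v_2$, and likewise for $\xi$. By the Cauchy–Schwarz inequality,

$$\langle v,\xi\rangle\le2\big(\sqrt{v_1\xi_1}+\sqrt{v_2\xi_2}\big)^2\le2(a_1v_1+a_2v_2)\Big(\frac{\xi_1}{a_1}+\frac{\xi_2}{a_2}\Big)=\frac{2}{t^2}\langle v,a\rangle\langle\xi,b\rangle.\qquad\square$$

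### 2.4 Proximal point algorithm

Let $\mathcal N_{\mathcal K}$ be the normal cone mapping. The operator $\mathcal T:=F+\mathcal N_{\mathcal K}$ is maximal monotone, $\bar X=\mathcal T^{-1}(0)$, and $P_k=(I+c_k^{-1}\mathcal T)^{-1}$. Resolvents are firmly nonexpansive and projections are nonexpansive, so

$$\|P_k(x)-x\|\le\operatorname{dist}(x,\bar X),\qquad r(x)\le\|w\|\ \text{ for }w\in\mathcal T(x).\tag{2.2}$$

Rockafellar's criteria [18] are as follows.

**Criterion 2.1** $\|x^{k+1}-P_k(x^k)\|\le\varepsilon_k$, where $\sum\varepsilon_k<\infty$.

**Criterion 2.2** $\|x^{k+1}-P_k(x^k)\|\le\varepsilon_k'\|x^{k+1}-x^k\|$, where $\sum\varepsilon'_k<\infty$.

If $\{c_k\}$ is bounded and Criterion 2.1 holds, then $\{x^k\}$ converges to a point of $\bar X$ [18, Theorem 1].

## 3 A smoothing proximal point algorithm for solving SOCCP

Define

$$\Phi(t,x):=x-p(t,x-F(x)),\qquad\Phi^k(t,x):=x-p(t,x-F^k(x)),$$

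$$f^k(t,x):=\|\Phi^k(t,x)\|+\|F^k(x-\Phi^k(t,x))-F^k(x)\|.$$

The merit function $f^k$ is computable without knowledge of $P_k(x^k)$.

**Lemma 3.1** *Let $t>0$ and $0<c_k\le1$.*

(a) $\|x-P_k(x^k)\|\le2f^k(t,x)/c_k+t\sqrt{q/c_k}$ *for all $x$.*

(b) $\mathcal J_x\Phi^k(t,x)$ *is nonsingular, and its inverse has norm at most* $(2+\|\mathcal JF(x)\|)/c_k$.

(c) *The level sets of $\|\Phi^k(t,\cdot)\|$ are bounded.*

*Proof* Put $g=\Phi^k(t,x)$ and $z=x-F^k(x)$. The vectors of Lemma 2.2 are then

$$a=x-g,\qquad b=F^k(x)-g.\tag{3.1}$$

(a) Let $P=P_k(x^k)$. We have $\|F^k(a)-b\|\le f^k(t,x)$ and $\langle b-F^k(P),a-P\rangle\le qt^2$. Strong monotonicity gives

$$c_k\|a-P\|^2\le f^k(t,x)\|a-P\|+qt^2.$$

Solve this inequality and use $\|x-a\|\le f^k(t,x)$.

(b) Let $D=D(t,z)$, $M_k=\mathcal JF(x)+c_kI$, $v=\mathcal J_x\Phi^k(t,x)h$ and $h'=(I-M_k)h$. Then $h-v=Dh'$ and $M_kh-v=(D-I)h'$. These two vectors have a nonpositive inner product. Hence $c_k\|h\|^2\le\langle h,M_kh\rangle\le\langle v,h+M_kh\rangle$, which proves (b).

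(c) We have $c_k\|a\|^2\le\langle F^k(x)-F^k(g),a\rangle\le qt^2+\|g-F^k(g)\|\,\|a\|$. Thus $x=a+g$ is bounded when $g$ is. □

**Algorithm 3.1**

*Step 0.* Choose $\alpha\in(0,1)$ and $x^0\in\Re^n$. Set $t_{-1}:=1$, $\nu:=3$ and $k:=0$.

*Step 1.* If $r(x^k)=0$, stop. Otherwise set $\eta_k:=\alpha^{k+1}$ and $\delta_k:=\min\{r(x^k),\eta_k^{12}\}$.

*Step 2.* Set $c_k:=\eta_k^{-4}\delta_k$, $t_k:=\eta_k^{-7}\delta_k^2$ and $s_k:=\min\{t_{k-1},\delta_k/\eta_k\}$. Compute $x_N^k$ from the Newton equation

$$\Phi^k(s_k,x^k)+(t_k-s_k)\,\partial_t\Phi^k(s_k,x^k)+\mathcal J_x\Phi^k(s_k,x^k)(x_N^k-x^k)=0.\tag{3.2}$$

If $\|x_N^k-x^k\|\le\delta_k/\eta_k$ and $x=x_N^k$ satisfies

$$f^k(t_k,x)\le\eta_kc_k\delta_k,\tag{3.3}$$

set $x^{k+1}:=x_N^k$ and go to Step 4.

*Step 3.* Reset $t_k:=\delta_k^{\nu}$ and $c_k:=t_k^2/(\eta_k\delta_k)^2$. With these parameters, find a point $x^{k+1}$ satisfying (3.3). Set $\nu:=\nu+1$.

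*Step 4.* Set $k:=k+1$ and go to Step 1.

By Lemma 3.1(b) and (c), Newton's method with an Armijo search on $\|\Phi^k(t_k,\cdot)\|^2$ has bounded iterates and drives the residual to zero. It therefore completes Step 3 in finitely many steps.

Since $\delta_k\le\eta_k^{12}$, both parameter choices satisfy $c_k<1$ and

$$t_k^2\le\eta_k^2c_k\delta_k^2,\qquad c_k\delta_k\le\eta_k^3t_k,\qquad t_k\le\eta_k^{-7}\delta_k^2\le\eta_k^5\delta_k.\tag{3.4}$$

In Step 3 we also have $c_k\le t_k$. From now on, the sequence $\{x^k\}$ is assumed to be infinite.

**Theorem 3.1** *The sequence $\{x^k\}$ converges to some $x^*\in\bar X$. Put $\Delta_k:=\|x^k-x^*\|$.*

(a) *Criterion 2.1 holds for all $k$, and Criterion 2.2 holds for all large $k$.*

(b) *We have $r(x^{k+1})\le Ct_k$. For large $k$, $\delta_k=r(x^k)$ and $\delta_{k+1}\le C\eta_k^5\delta_k$.*

(c) *If the error bound with exponent $\gamma$ holds at $x^*$, then $\Delta_k\le C\delta_k^\gamma$ for large $k$.*

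*Proof* Lemma 3.1(a), (3.3) and (3.4) give

$$\|x^{k+1}-P_k(x^k)\|\le(2+\sqrt q)\,\eta_k\delta_k.\tag{3.5}$$

This is Criterion 2.1, so the sequence converges to a solution.

By (2.2), $r(P_k(x^k))\le c_k\|P_k(x^k)-x^k\|$. Local Lipschitz continuity of $r$ and (3.5) then yield

$$\delta_k\le r(x^k)\le C\|P_k(x^k)-x^k\|\le C\|x^{k+1}-x^k\|+C\eta_k\delta_k.$$

Hence $\delta_k\le C\|x^{k+1}-x^k\|$ for large $k$, and (3.5) gives Criterion 2.2.

For (b), put

$$\beta_k:=\|\Phi^k(t_k,x^{k+1})\|+c_k\|x^{k+1}-x^k\|.\tag{3.6}$$

If the Newton point is accepted, then $\beta_k\le2\eta_k^2t_k$. If Step 3 is used, then $\beta_k\le Cc_k\le Ct_k$. By Lemma 2.2(a) and (3.4),

$$r(x^{k+1})\le\beta_k+\sqrt q\,t_k\le Ct_k\le C\eta_k^5\delta_k.$$

The right side is at most $C\eta_k^{17}$, which is eventually below $\eta_{k+1}^{12}$. This proves (b).

For (c), (2.2) and (3.5) give $\|x^{j+1}-x^j\|\le C\delta_j^\gamma$ for large $j$. Sum over $j\ge k$ and use (b). □

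The next theorem locates the limit. Its first estimate adapts the duality-gap argument used for interior-point methods in [10].

**Theorem 3.2** *If the error bound with some exponent $\gamma\in(0,1]$ holds at $x^*$, then $x^*$ is maximally complementary. This applies in particular whenever $F$ is analytic.*

*Proof* Fix $\tilde x\in\bar X$, and take $a,b$ from (3.1) with $x=x^{k+1}$ and $t=t_k$. They lie within $\beta_k$ of $x^{k+1}$ and $F(x^{k+1})$, respectively. Monotonicity gives $\langle a-\tilde x,b-F(\tilde x)\rangle\ge-C\beta_k$, that is,

$$\langle\tilde x,b\rangle+\langle F(\tilde x),a\rangle\le qt_k^2+C\beta_k.$$

Both terms on the left are nonnegative. If $v\in\mathcal K$ and $\langle v,x^*\rangle=0$, Lemma 2.2(b) yields

$$\langle v,\tilde x\rangle\le\frac2{t_k^2}\langle v,a-x^*\rangle\langle\tilde x,b\rangle\le C\chi_k,\qquad\chi_k:=(\Delta_{k+1}+\beta_k)\Big(1+\frac{\beta_k}{t_k^2}\Big).$$

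Exchanging $a$ and $b$ shows that $\langle v,F(x^*)\rangle=0$ implies $\langle v,F(\tilde x)\rangle\le C\chi_k$. In view of (2.1), it remains to prove $\liminf\chi_k=0$.

*Case 1.* Step 3 is used finitely often. Then $\|x^{j+1}-x^j\|\le\delta_j/\eta_j$ for large $j$, and Theorem 3.1(b) gives $\Delta_{k+1}\le Ct_k/\eta_k$. Since $\beta_k\le2\eta_k^2t_k$, we get $\chi_k\le C(t_k/\eta_k+\eta_k)\to0$.

*Case 2.* Step 3 is used infinitely often. At those iterations, $\beta_k\le Cc_k\le Ct_k$ and $c_k/t_k^2=(\eta_k\delta_k)^{-2}\le\delta_k^{-3}$. Theorem 3.1(b) and (c) give $\Delta_{k+1}\le Ct_k^\gamma$. Thus $\chi_k\le C\delta_k^{\nu\gamma-3}$, which tends to zero because $\nu\to\infty$. □

For the rate of convergence we need the following condition.

**Assumption 3.1** The error bound holds at every maximally complementary solution.

This is weaker than the error bound assumed in [21]. Three lemmas show that it still gives enough control at the other solutions. The first transports an error bound through $\bar X$. Its use of a resolvent at a convex combination is modeled on the transportation formula and the Brøndsted–Rockafellar property of enlargements [3].

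**Lemma 3.2** *Suppose the error bound holds at some $\hat x\in\bar X$, and let $A=\operatorname{aff}\bar X$.*

(a) *The error bound holds at every point of $\operatorname{ri}\bar X$.*

(b) *Near every solution, $\operatorname{dist}(x,A)\le Cr(x)^{1/2}$.*

*Proof* We first show that, for $x$ in a bounded set and $w\in\mathcal T(x)$,

$$\operatorname{dist}(x,A)^2\le C\big(\langle w,x-\hat x\rangle+\|w\|^2\big).\tag{3.7}$$

Fix $\lambda\in(0,1)$ so small that all the points $x_\lambda=\hat x+\lambda(x-\hat x)$ lie in a ball about $\hat x$ on which the error bound holds. The point $y=(I+\mathcal T)^{-1}(x_\lambda)$ lies in the same ball, and $v:=x_\lambda-y\in\mathcal T(y)$. By monotonicity,

$$0\le(1-\lambda)\langle v,y-\hat x\rangle+\lambda\langle v-w,y-x\rangle=-\|v\|^2+\lambda(1-\lambda)\langle w,x-\hat x\rangle+\lambda\langle w,v\rangle.$$

As $\langle w,x-\hat x\rangle\ge0$, it follows that $\|v\|^2\le2\langle w,x-\hat x\rangle+\|w\|^2$. On the other hand, (2.2) gives

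$$\lambda\operatorname{dist}(x,A)=\operatorname{dist}(x_\lambda,A)\le\|v\|+\operatorname{dist}(y,\bar X)\le(1+\kappa)\|v\|.$$

This proves (3.7).

Now let $x$ be near a given point of $\operatorname{ri}\bar X$, and put $\pi=\Pi_A(x)$. For a fixed small $\sigma>0$, both $\pi$ and $\pi+\sigma(\pi-\hat x)$ are solutions. Hence $d:=\|x-\pi\|=\operatorname{dist}(x,\bar X)$, and $\langle w,x-\pi-\sigma(\pi-\hat x)\rangle\ge0$. Therefore $\langle w,x-\hat x\rangle\le(1+1/\sigma)\|w\|d$, and (3.7) gives $d\le C\|w\|$.

Finally, for any $x$ near a solution, put $x'=x-\Phi_{\rm NR}(x)$ and $w=\Phi_{\rm NR}(x)+F(x')-F(x)$. Then $w\in\mathcal T(x')$, $\|w\|\le Cr(x)$ and $\|x-x'\|=r(x)$. Applying the preceding estimate to $(x',w)$ gives (a), and applying (3.7) gives (b). □

**Lemma 3.3** *Let $\tilde x$ be maximally complementary. If $F$ is analytic or the error bound holds at $\tilde x$, then $\tilde x\in\operatorname{ri}\bar X$.*

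*Proof* Take $\hat x\in\operatorname{ri}\bar X$, and put

$$x_\varepsilon=\tilde x+\varepsilon(\tilde x-\hat x),\qquad y_\varepsilon=F(\tilde x)+\varepsilon(F(\tilde x)-F(\hat x)).$$

For small $\varepsilon>0$, these vectors lie in $\mathcal K$ by maximality and are orthogonal by Lemma 2.1(a). Since $F$ is affine on $[\hat x,\tilde x]$, we obtain $r(x_\varepsilon)\le\|F(x_\varepsilon)-y_\varepsilon\|=o(\varepsilon)$. For analytic $F$ this quantity is zero. Under either hypothesis, $\operatorname{dist}(x_\varepsilon,\bar X)=o(\varepsilon)$.

If $\tilde x\notin\operatorname{ri}\bar X$, some hyperplane supports $\bar X$ at $\tilde x$ and misses $\hat x$. Then $\operatorname{dist}(x_\varepsilon,\bar X)$ is at least a positive multiple of $\varepsilon$, a contradiction. □

**Lemma 3.4** *Under Assumption 3.1, the error bound with exponent $1/2$ holds at every solution.*

*Proof* Fix a solution $\tilde x$ and a point $\hat x\in\operatorname{ri}\bar X$. Let $x\in A\setminus\bar X$ be near $\tilde x$, and let $y$ be the last point of $\bar X$ on the segment from $\hat x$ to $x$. Then $x=y+\varepsilon(y-\hat x)$ with $\varepsilon>0$, and $\varepsilon\to0$ as $x\to\tilde x$.

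Since $y\notin\operatorname{ri}\bar X$, Lemma 3.3 shows that $y$ is not maximally complementary. But $\hat x$ is. So, with $G$ equal to the identity mapping or to $F$, we have $G(y)\preccurlyeq G(\hat x)$ and $G(\hat x)\not\preccurlyeq G(y)$. In some block, therefore, one of two things happens:

- $G_i(y)=0\ne G_i(\hat x)$;
- $G_i(y)$ is a nonzero boundary point and $G_i(\hat x)$ is an interior point.

Take $v_i=e$ in the first case and $v_i=u^1_{G_i(y)}$ in the second, and let the other blocks of $v$ be zero. Then

$$v\in\mathcal K,\qquad\|v\|\le1,\qquad\langle v,G(y)\rangle=0,\qquad\langle v,G(\hat x)\rangle\ge\sigma,$$

where $\sigma>0$ depends only on $\hat x$.

As $G$ is continuously differentiable and affine on $[\hat x,y]$, we have $G(x)=G(y)+\varepsilon(G(y)-G(\hat x))+o(\varepsilon)$ uniformly. Since $G(x)-\Phi_{\rm NR}(x)\in\mathcal K$,

$$r(x)\ge-\langle v,G(x)\rangle\ge\sigma\varepsilon/2.$$

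Thus $\operatorname{dist}(x,\bar X)\le Cr(x)$ for all $x\in A$ near $\tilde x$. For a general $x$ near $\tilde x$, apply this to $\Pi_A(x)$ to get $\operatorname{dist}(x,\bar X)\le C(\operatorname{dist}(x,A)+r(x))$. Lemma 3.2(b) finishes the proof. □

**Theorem 3.3** *Under Assumption 3.1, the limit $x^*$ is maximally complementary. For large $k$,*

$$\Delta_k\le C\delta_k,\qquad\Delta_{k+1}\le C\alpha^{-7k}\Delta_k^2.\tag{3.8}$$

*Moreover, there is $\vartheta\in(0,1)$ with $\Delta_k\le\vartheta^{2^k}$ for large $k$, and $\Delta_{k+1}=O(\Delta_k^{2-\varepsilon})$ for every $\varepsilon>0$.*

*Proof* By Lemma 3.4 and Theorem 3.2, $x^*$ is maximally complementary, so the error bound holds there. Theorem 3.1, (3.4) and the inequality $\delta_k\le C\Delta_k$ now give (3.8).

For a large fixed $C'\ge1$, the numbers $E_k=C'\alpha^{-7k}\Delta_k$ eventually satisfy $E_{k+1}\le E_k^2$. They tend to zero because $\Delta_k\le C\eta_k^{12}$. This gives the doubly exponential bound. Consequently $\alpha^{-7k}\le\Delta_k^{-\varepsilon}$ for large $k$, which proves the last assertion. □

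We close the section with sufficient conditions for Assumption 3.1. Error bounds derived from strict complementarity, as in (b), are familiar for conic programs; see, e.g., [8].

**Lemma 3.5** *Assumption 3.1 holds in each of the following cases:*

(a) *$F$ is analytic and the error bound holds at one solution;*

(b) *$F$ is affine and a nondegenerate solution exists;*

(c) *$F$ is affine and $\mathcal K=\Re^n_+$.*

*Proof* Case (a) follows from Lemmas 3.2(a) and 3.3. In case (c), $\Phi_{\rm NR}$ is piecewise affine, so its inverse is locally upper Lipschitz at zero [17]. This is the error bound at every solution.

In case (b), let $\tilde x$ be nondegenerate. Put $M=\mathcal JF$, $\tilde z=\tilde x-F(\tilde x)$ and $D=D(0,\tilde z)$. Near $\tilde x$ the mapping $\Phi_{\rm NR}$ is smooth, and its Jacobian at $\tilde x$ is $V=I-D(I-M)$. For $h\in\ker V$ and $h'=(I-M)h$, we have $h=Dh'$ and

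$$0\le\langle h,Mh\rangle=-\langle h',D(I-D)h'\rangle.\tag{3.9}$$

So $h'$ is orthogonal to every eigenvector of $D$ with eigenvalue in $(0,1)$. In each block where $\tilde z$ has spectral values of opposite signs, $h'$ therefore lies in the span of the two spectral vectors. For small $h$ it follows that $\Pi_{\mathcal K}(\tilde z+h')=\tilde x+Dh'=\tilde x+h$, that is, $\tilde x+h\in\bar X$.

For small $h\in\ker V$ and $h^\perp\in(\ker V)^\perp$, we thus get $\Phi_{\rm NR}(\tilde x+h+h^\perp)=Vh^\perp+o(\|h^\perp\|)$. This gives the error bound at $\tilde x$, and (a) applies. □

## 4 The smoothing Newton step

We now show that Step 3 is eventually never reached.

**Assumption 4.1** The Jacobian $\mathcal JF$ is locally Lipschitz continuous.

Put $z^*=x^*-F(x^*)$ and $M=\mathcal JF(x^*)$. Near $(0,z^*)$, we split off the nonsmooth part of $p$:

$$p(t,z)=p^{\rm s}(t,z)+U(z)\,\psi(t,\zeta(z)).\tag{4.1}$$

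The pieces are defined blockwise.

- If $z_i^*$ has no zero spectral value, then $p_i^{\rm s}=p_i$ and the block has no second term.
- If $z_i^*=0$, then $p_i^{\rm s}=0$, $U_i=I$, $\zeta_i(z)=z_i$, and $\psi_i$ is the function $p$ of $\mathcal K^{n_i}$.
- If $\lambda_j(z_i^*)=0\ne\lambda_{j'}(z_i^*)$, then $p_i^{\rm s}=\varphi(t,\lambda_{j'}(z_i))u^{j'}_{z_i}$, $U_i=u^j_{z_i}$, $\zeta_i(z)=\lambda_j(z_i)$ and $\psi_i=\varphi$.

The mappings $p^{\rm s}$, $U$ and $\zeta$ are analytic, and $\zeta(z^*)=0$. The mapping $\psi$ is positively homogeneous, so $\psi(t,\zeta)=t\,g(\zeta/t)$ for $t>0$, where $g:=\psi(1,\cdot)$ is smooth and $\|\mathcal Jg\|\le1$. Put $Z=\mathcal J\zeta(z^*)$. Since $\nabla\lambda_j=2u^j$, the rows of $Z$ span the range of $U(z^*)$. If $x^*$ is nondegenerate, the second term of (4.1) is absent.

Part (a) of the first lemma is a case of the strong semismoothness of $p$ [4]. Part (b) says that a linearization of $p$ stays accurate when the smoothing parameter drops sharply, provided $\zeta$ drops in proportion.

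**Lemma 4.1** *Let $s>0$ and $t\ge0$, and suppose that $R:=\max\{s,t,\|z-z^*\|,\|z'-z^*\|\}$ is small. Put*

$$\mathcal R:=p(t,z')-p(s,z)-(t-s)\partial_tp(s,z)-D(s,z)(z'-z).$$

(a) *If $t=0$ and $z'=z^*$, then $\|\mathcal R\|\le CR^2$.*

(b) *If $t>0$, and $\omega=\zeta(z)/s$ and $\omega'=\zeta(z')/t$ lie in a fixed ball, then $\|\mathcal R\|\le C(R^2+t\|\omega'-\omega\|^2)$.*

*Proof* Write $\zeta=\zeta(z)$ and $\zeta'=\zeta(z')$. Both $\psi(s,\zeta)$ and $\psi(t,\zeta')$ are $O(R)$, and $\mathcal J_\zeta\psi$ is bounded. Taylor expansion of $p^{\rm s}$, $U$ and $\zeta$ therefore gives $\mathcal R=U(z)\widehat{\mathcal R}+O(R^2)$, where

$$\widehat{\mathcal R}=\psi(t,\zeta')-\psi(s,\zeta)-(t-s)\partial_t\psi(s,\zeta)-\mathcal J_\zeta\psi(s,\zeta)(\zeta'-\zeta).$$

By Euler's identity,

$$\widehat{\mathcal R}=\psi(t,\zeta')-t\,\partial_t\psi(s,\zeta)-\mathcal J_\zeta\psi(s,\zeta)\zeta'.$$

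This vanishes in case (a). In case (b) it equals $t[g(\omega')-g(\omega)-\mathcal Jg(\omega)(\omega'-\omega)]$. □

The inverse of the Newton matrix may have size $1/c_k$. The next lemma shows that this amplification does not reach the degenerate components.

**Lemma 4.2** *Suppose Assumption 4.1 holds, and fix $B>0$. For small $s>0$, $\|x-x^*\|\le Bs$ and all $h\in\Re^n$,*

$$\|Z(I-M)h\|\le C\big(\|\mathcal J_x\Phi(s,x)h\|+s\|h\|\big).$$

*Proof* For $z=x-F(x)$, the vector $\omega=\zeta(z)/s$ lies in a fixed closed ball $\Omega$. Differentiating (4.1) gives

$$D(s,z)=D_*(\omega)+O(s),\qquad D_*(\omega):=\mathcal J_zp^{\rm s}(0,z^*)+U(z^*)\mathcal Jg(\omega)Z.$$

Hence $\mathcal J_x\Phi(s,x)=V_*(\omega)+O(s)$, where $V_*(\omega):=I-D_*(\omega)(I-M)$.

Fix any $\omega\in\Omega$. The point $z(s)=z^*+sU(z^*)\omega$ satisfies $\zeta(z(s))=s\omega$ for small $s$, so $D_*(\omega)=\lim_{s\downarrow0}D(s,z(s))$. Thus $D_*(\omega)$ is symmetric and $O\preceq D_*(\omega)\preceq I$. By Sect. 2.3, it equals $D(1,\omega_i)$ on a block with $z_i^*=0$. On a block of the third kind, it has the eigenvalue $\partial_\lambda\varphi(1,\omega_i)$ on $u^j_{z_i^*}$. So the range of $U(z^*)$ is spanned by eigenvectors of $D_*(\omega)$ with eigenvalues in $(0,1)$.

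If $V_*(\omega)h=0$, the computation (3.9) shows that $(I-M)h$ is orthogonal to these eigenvectors. Hence $Z(I-M)h=0$. It follows that

$$\ker V_*(\omega)=N:=\{h:\ Z(I-M)h=0,\ \ h=\mathcal J_zp^{\rm s}(0,z^*)(I-M)h\},$$

which does not depend on $\omega$. By continuity and compactness, $\operatorname{dist}(h,N)\le C\|V_*(\omega)h\|$ uniformly on $\Omega$. Since $Z(I-M)$ vanishes on $N$, the lemma follows. □

**Lemma 4.3** *Under Assumption 3.1, we have $\delta_k\le Cs_k$ for large $k$. If $x^*$ is degenerate, then also $\|\Phi(s_k,x^k)\|\le C\eta_k^3s_k$ for large $k$.*

*Proof* Put $\tau=t_{k-1}$. Theorem 3.1(b) gives $\delta_k\le C\tau$, which proves the first claim. By (3.3), (3.4), (3.6) and (3.8),

$$\|\Phi(\tau,x^k)\|\le\beta_{k-1}\le Cc_{k-1}\delta_{k-1}\le C\eta_k^3\tau.\tag{4.2}$$

Let $x^*$ be degenerate, and put $z^k=x^k-F(x^k)$. Some block of $z^k$ has a spectral value $\lambda$ with $|\lambda|\le C\Delta_k\le C\tau$. Therefore

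$$\sqrt2\,\|p(\tau,z^k)-\Pi_{\mathcal K}(z^k)\|\ge\varphi(\tau,\lambda)-\varphi(0,\lambda)=\frac{2\tau^2}{\sqrt{\lambda^2+4\tau^2}+|\lambda|}\ge\frac\tau C.$$

Together with (4.2), this gives $\delta_k=r(x^k)\ge\tau/C$ for large $k$. Thus eventually $s_k=\tau$, and (4.2) is the second claim. □

We can now prove the main result.

**Theorem 4.1** *Suppose Assumptions 3.1 and 4.1 hold, and Algorithm 3.1 generates an infinite sequence. Then, with the parameters of Step 2,*

$$\|x_N^k-x^k\|\le C\delta_k,\qquad f^k(t_k,x_N^k)\le C\eta_k^2c_k\delta_k\tag{4.3}$$

*for all large $k$. Consequently, from some iteration on, $x^{k+1}=x_N^k$, and this point satisfies Criteria 2.1 and 2.2. The sequence converges to a maximally complementary solution with order two, in the sense of Theorem 3.3.*

*Proof* Let $k$ be large. Drop the index from $\eta,\delta,s,x_N$ and from the Step 2 parameters $c,t$. By their definitions, (3.8) and Lemma 4.3,

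$$c\delta=\eta^3t,\qquad t\le\delta,\qquad\Delta_k\le C\delta\le Cs,\qquad s\le\delta/\eta\le c,\qquad s^2\le\eta^2c\delta.\tag{4.4}$$

Put $z^k=x^k-F(x^k)$, $D=D(s,z^k)$, $V=\mathcal J_x\Phi(s,x^k)$ and $\Phi_t=\partial_t\Phi(s,x^k)$. Since $F^k(x^k)=F(x^k)$, equation (3.2) reads $\ell(x_N)=0$, where

$$\ell(x):=\Phi(s,x^k)+(t-s)\Phi_t+(V+cD)(x-x^k).$$

Lemma 4.1(a), $x^*=p(0,z^*)$ and Assumption 4.1 give

$$\Phi(s,x^k)-s\Phi_t-V(x^k-x^*)=O(s^2).\tag{4.5}$$

*The length of the step.* If $x^*$ is degenerate, put $w=(x^k-x^*)/s$. Then (4.5) and Lemma 4.3 give $\Phi_t+Vw=O(\eta^3)$. If $x^*$ is nondegenerate, put $w=0$. Then $\Phi_t=O(s)=O(\eta^3)$, because $p$ is smooth near $(0,z^*)$ and even in $t$. In both cases $w$ is bounded, and (4.4) and (4.5) yield

$$\ell(x^*+tw)=O(s^2)+t(\Phi_t+Vw)+cD(x^*+tw-x^k)=O(c\delta).$$

Let $h=x_N-x^*-tw$, so that $(V+cD)h=O(c\delta)$. By Lemma 3.1(b),

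$$\|h\|\le C\delta,\qquad\|Vh\|\le Cc\delta.\tag{4.6}$$

In particular, $\|x_N-x^*\|\le C\delta$, and the first inequality in (4.3) holds.

*The degenerate components.* Put $z'=x_N-F^k(x_N)$. Then

$$z'-z^*=(I-M)(tw+h)+O(c\delta)=O(\delta).$$

Suppose $x^*$ is degenerate. Lemma 4.2, (4.4) and (4.6) give $Z(I-M)h=O(c\delta)$. Hence

$$\zeta(z')=tZ(I-M)w+O(c\delta),\qquad\zeta(z^k)=sZ(I-M)w+O(s^2).$$

The vectors $\omega=\zeta(z^k)/s$ and $\omega'=\zeta(z')/t$ are therefore bounded, and

$$\|\omega'-\omega\|\le C(c\delta/t+s)\le C\eta^3.$$

*The residual.* By Assumption 4.1,

$$z'-z^k=(I-\mathcal JF(x^k)-cI)(x_N-x^k)+O(\delta^2).$$

With $\mathcal R$ as in Lemma 4.1 for $z=z^k$, it follows that

$$\Phi^k(t,x_N)=\Phi^k(t,x_N)-\ell(x_N)=-\mathcal R+O(\delta^2).$$

Here $R\le Cs$. Lemma 4.1(b), whose last term is absent in the nondegenerate case, gives

$$\|\Phi^k(t,x_N)\|\le C(s^2+t\eta^6)\le C\eta^2c\delta.$$

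Since $F$ is locally Lipschitz, $f^k(t,x_N)\le C\|\Phi^k(t,x_N)\|$. This proves (4.3).

As $\eta_k\to0$, both tests in Step 2 are eventually passed. Theorems 3.1 and 3.3 supply the remaining assertions. □

**Corollary 4.1** *For an infinite run, the conclusions of Theorem 4.1 hold in each case of Lemma 3.5. They also hold if $F$ is twice continuously differentiable and the error bound holds at every solution.*

The second statement keeps only two of the five hypotheses of [21, Theorem 4.3]. Moreover, by Lemma 2.1(c), nondegeneracy of the limit is now a conclusion whenever a nondegenerate solution exists.

## 5 Examples

**Example 5.1** Let $\mathcal K=\mathcal K^3\times\mathcal K^1\times\mathcal K^1$, $x=(v,\sigma,\xi)$, $a=(1,-1,0)$ and

$$F(x)=(\sigma a,\ -\langle a,v\rangle,\ \xi).$$

This mapping is monotone, and $\bar X=\{((\rho,\rho,0),\sigma,0):\rho,\sigma\ge0\}$. The problem is not strictly feasible, $\bar X$ is unbounded, and every solution is degenerate in the last block.

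At the solution $\tilde x=((1,1,0),0,0)$, the error bound fails for every exponent above $1/2$. Indeed, the point $((\sqrt{1+\varepsilon^2},1,\varepsilon),0,0)$ has residual at most $\varepsilon^2/2$ and lies at distance at least $|\varepsilon|$ from $\bar X$. The exact PPA with bounded $\{c_k\}$, started at $((1,1,0),-1,1)$, converges to this very point. So the error bound hypotheses of [14] and [21] fail.

Assumption 3.1 nevertheless holds. Lemma 3.5(b) applies to the first two blocks, and the last block contributes $|\xi|$ to the residual. Theorem 4.1 therefore covers every infinite run of Algorithm 3.1, and its limit has $\rho>0$ and $\sigma>0$.

**Example 5.2** Assumption 3.1 cannot be deleted from Theorem 4.1. Take $\mathcal K=\Re_+$ and $F(x)=(x-1)^3$. In an infinite run, $\delta_k=\Delta_k^3\le\eta_k^{12}$ for large $k$. If Step 3 were used only finitely often, Case 1 in the proof of Theorem 3.2 would give $\Delta_k\le C\delta_k/\eta_k$. Then $1\le C\Delta_k^2/\eta_k\le C\eta_k^7$, which is impossible.

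## 6 Conclusions

Smoothing serves two purposes in Algorithm 3.1. It steers the iterates to a maximally complementary solution, so an error bound is needed only at such solutions. It also makes the degenerate components shrink along rays, on which a single linearization is accurate. Under Assumptions 3.1 and 4.1, one Newton step therefore eventually meets Rockafellar's criteria, even when no nondegenerate solution exists.

The results are asymptotic and assume exact arithmetic. They do not bound the number of calls to Step 3. The rate (3.8) differs from Q-quadratic convergence by the factor $\alpha^{-7k}$. The exponents in the algorithm were chosen for the proofs, and its numerical behavior has not been tested.
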